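\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\UR}{U_{\mathcal R}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Stable Finite Difference Weights on Real Grids and the Endpoint Error of Mapped Spectral Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Viswanath's bound for the rounding error of a finite difference formula can be exponentially large in comparison with the weights of the formula. We rearrange the computation of the weights and prove a bound in terms of the weights themselves. For any $n+1$ distinct real points and any order $1\le m\le n$, the error in each weight is $O(mnu)$ times the larger of its magnitude and the geometric mean of the magnitudes at orders $m-1$ and $m+1$. Here $u$ is the unit roundoff in the standard model of arithmetic, $n^{3/2}u$ is assumed small, and the constants are absolute. The earlier bound continues to hold. For every weight, the new bound is within a factor $O(mn)$ of the first-order error that the initial subtractions alone can cause. We also find the asymptotic endpoint error of the Kosloff--Tal-Ezer method for a wave with more than two points per wavelength. For small errors in the data, this determines an asymptotically optimal mapping parameter, which depends on the wavenumber but not on $m$.
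\end{abstract}

\section{Introduction}

A finite difference formula on distinct points $x_0,\dots,x_n$ replaces $f^{(m)}(\zeta)$ by $\sum_k w_{k,m}f(x_k)$. Here $w_{k,m}=\ell_k^{(m)}(\zeta)$ and $\ell_k$ is the $k$-th Lagrange cardinal polynomial. The choice $x_j=\cos(j\pi/n)$ gives Chebyshev spectral differentiation. With $y_j=x_j-\zeta$ and $w_k=1/\prod_{j\ne k}(x_k-x_j)$, the weights are
\begin{equation}\label{eq:weights}
w_{k,m}=(-1)^{n-m}\,m!\,w_k\,S_{n-m}(y_j:j\ne k),
\end{equation}
where $S_i$ is the $i$-th elementary symmetric function. Viswanath \cite[Theorem 6]{V} proved that, when the weights come from the method of partial products \cite{SV}, the rounding error of the formula is at most
\begin{equation}\label{eq:UR}
\UR=\gamma_{6n-m+4}\,|f|\sum_{k=0}^n m!\,|w_k|\,S_{n-m}(|y_j|:j\ne k).
\end{equation}
In this bound $|f|=\max_k|f(x_k)|$, $\gamma_i=iu/(1-iu)$, and $u$ is the unit roundoff. He also found the asymptotics of $\UR$ at the end of the Chebyshev grid for $m\le4$.

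The absolute values in (\ref{eq:UR}) cost nothing at an end of the grid. In the interior the $y_j$ have both signs, the sum in (\ref{eq:weights}) cancels, and $\UR$ can exceed $u|f|\sum_k|w_{k,m}|$ by a factor exponential in $n$. The same symmetric function of the $|y_j|$ occurs in the a priori bounds of Rehman and Ipsen \cite{RI} for computing a polynomial from its zeros. The compensated algorithm of Jiang et al.\ \cite{JGBY} multiplies it by a quantity of order $n^2u^2$ but does not remove it. It is known from experiments that the order of the factors matters, and Leja or bit-reversed orderings are recommended \cite{CR,SV}; an alternative based on the FFT is studied in \cite{Th}. We know of no bound for these methods that removes the exponential factor for each weight on an arbitrary real grid.

In section 2 we multiply the same linear factors along a tree, splitting the sorted grid repeatedly into alternate points. Put
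\begin{equation}\label{eq:Omega}
\Omega_{k,m}=\max\left(|w_{k,m}|,\ |w_{k,m-1}\,w_{k,m+1}|^{1/2}\right).
\end{equation}
Our main result, Theorem \ref{thm:main}, bounds the rounding error of the resulting formula by
\begin{equation}\label{eq:new}
\min\Bigl(\UR,\ Cmnu\sum_{k=0}^n\Omega_{k,m}\,|f(x_k)|\Bigr)
\end{equation}
for every real grid, every real $\zeta$, and $1\le m\le n$, provided $n^{3/2}u\le c$. The constants $c$ and $C$ are absolute. The theorem bounds each weight separately as well, and Theorem \ref{thm:lower} shows that $\Omega_{k,m}$ cannot be avoided once the initial differences are rounded. For centered differences of order $m=n/2$ with $4\mid n$, the error relative to the largest weight is $O(n^3u)$, while (\ref{eq:UR}) allows more than $2^{n/4}u$. Our constants are large, so the gain is in the order of growth. For low orders on grids of moderate size, $\UR$ is the smaller term in (\ref{eq:new}).

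Several ideas in the proof have a history. Product trees are standard. Lebedev and Finogenov \cite{LF} interleaved the zeros of Chebyshev polynomials to keep subproducts bounded. Bornemann \cite{B} measured the accuracy of Taylor coefficients against the best Cauchy estimate, and a related measure based on the Newton polygon is used in \cite{TTV}. Lemma \ref{lem:reverse} is in the spirit of the inequalities of Gopalan and Yehudayoff \cite{GY} and Tao \cite{T}, and its induction by differentiation follows Gurvits \cite{G}.

Sections 3 and 4 concern the second subject of \cite{V}, the map $g(\xi)=\arcsin(\alpha\xi)/\arcsin\alpha$ of Kosloff and Tal-Ezer \cite{KT}. Write $\alpha=\operatorname{sech}(L/n)$. The rule considered in \cite{V} is
\begin{equation}\label{eq:balance}
e^{-L}=\left(\frac{1-\sqrt{1-\alpha^2}}{\alpha}\right)^n=n^\beta u .
\end{equation}
For $\beta=0$, Don and Solomonoff \cite{DS} found that rounding errors grow like $(n|\log u|)^m$. The accuracy and resolution of the mapped basis are studied in \cite{AP,MR,TE}. Viswanath argued heuristically that the rule should not depend on $m$, and he selected $\beta$ by experiment.

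We prove an asymptotic formula for the endpoint error when $f(x)=e^{i\kappa\pi nx/2}$, where $m$ is fixed and $0<\kappa\le\kappa_0<1$. Suppose that the samples have errors at most $\epsilon$, with $\kappa/\epsilon\to\infty$ and $\log^2(\kappa/\epsilon)=o(n)$. Among all $L$ above a fixed constant, the worst-case error is then smallest within $o(1)$ of the root of
\begin{equation}\label{eq:opt}
\kappa\,\sigma^{3/2}\sqrt{\frac{32}{\pi L}}\;e^{-\sigma L}=\epsilon,\qquad \sigma=\sqrt{1-\kappa^2}.
\end{equation}
Thus $m$ drops out even from the constant. The exponent, however, is $\sigma L$ and not $L$.

\section{Rounding error analysis of interlaced products}

We use the model of \cite{H,V}. Each arithmetic operation has a relative error at most $u$, and there is no overflow or underflow. The real inputs $x_j$, $\zeta$, and $f(x_j)$ are treated as exact, and $m!$ is available correctly rounded. The effect of at most $i$ roundings is a factor $1+\theta_i$ with $|\theta_i|\le\gamma_i$. All sums are formed pairwise, so that each of $s$ terms passes through at most $\lceil\log_2s\rceil$ additions. In this section $c$ and $C$ denote positive absolute constants, which may change from line to line.

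Number the grid points in increasing or decreasing order. We call $Z=\{0,\dots,n\}$ the \emph{class} of modulus $1$. A class $D$ of modulus $q$ with at least two elements is split into its two residue classes modulo $2q$. These are classes of modulus $2q$, called the \emph{halves} of $D$. For $X\subset Z$ let
\[
P_X(z)=\prod_{j\in X}(z-y_j),\qquad Q_X(z)=P_{Z\setminus X}(z).
\]
If $A$ and $B$ are the halves of $D$, then
\begin{equation}\label{eq:alg}
P_D=P_AP_B,\qquad Q_A=Q_DP_B,\qquad Q_B=Q_DP_A .
\end{equation}
The \emph{method of interlaced products} applies the first identity upward from the singletons, and then the other two downward from $Q_Z=1$. Polynomials are multiplied by direct convolution, and multiplication by $Q_Z$ is skipped. The weight $w_{k,m}$ is $m!\,w_k$ times the coefficient of $z^m$ in $Q_{\{k\}}$.

Terms of degree above $m$ may be discarded. This has no effect on the lower computed coefficients, so we keep them in the analysis. There are at most $q$ classes of modulus $q$, and each costs $O(m\min(m,n/q))$ operations. Once the $w_k$ are known, the weights of all orders up to $m$ therefore cost $O(nm\log 2m)$ operations. The corresponding count for partial products with direct convolution is $O(nm^2)$ \cite{SV}.

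\subsection{Bounds in terms of the weights}

Write $M(P,r)=\max_{|z|=r}|P(z)|$. The plan is to bound the error in $Q_{\{k\}}$ by its maximum modulus on every circle, and then to compare the best circle with $\Omega_{k,m}$. Both steps use the following lemma.

\begin{lem}\label{lem:tangent}
Let $P$ be a nonconstant polynomial whose zeros $y_j$ are all real. Let $|P|$ attain its maximum on $|z|=r$ at $z_*$, and put $\tau_j(z)=|z-y_j|^2/|z_*-y_j|^2-1$. There is a number $v$ with $0<v\le rM(P',r)/M(P,r)$ such that
\[
\sum_j\tau_j(z)\le v\left(|z|^2/r^2-1\right)\qquad\text{for all complex }z .
\]
\end{lem}

\begin{proof}
Scale so that $r=1$. Let $x=\Re z$, $x_*=\Re z_*$, $a=\sum|z_*-y_j|^{-2}$, and $b=\sum y_j|z_*-y_j|^{-2}$. The function $\sum\log(1-2xy_j+y_j^2)$ on $[-1,1]$ is largest at $x_*$, where its derivative is $-2b$. Hence either $b=0$ or $x_*=-\operatorname{sgn}b$. In both cases $bx_*=-|b|$, and
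\[
\sum_j\tau_j(z)=a(|z|^2-1)-2bx-2|b|\le(a+|b|)(|z|^2-1).
\]
Take $v=a+|b|=a-bx_*=\Re\bigl(z_*P'(z_*)/P(z_*)\bigr)$.
\end{proof}

In the next two lemmas, fix $k$ and $r>0$, and let $J=Z\setminus\{k\}$. Choose $z_*$ as in Lemma \ref{lem:tangent} for $P=P_J=Q_{\{k\}}$, and set $p_X=P_X/|P_X(z_*)|$ for $X\subset J$. Given an index $j_*\in J$ and a class $D$ of modulus $q$, define
\[
\rho_D=1+\min_{j\in D}|j-j_*|,\qquad G_D=\sqrt{q/\rho_D}.
\]
Since $1\le\rho_D\le q$, we have $1\le G_D\le\sqrt q$.

\begin{lem}\label{lem:sub}
The index $j_*$ can be chosen so that $M(p_X,r)\le72\,G_D$ whenever $X\subset J$ is obtained from a class $D$ by deleting at most two disjoint classes contained in $D$.
\end{lem}

\begin{proof}
By scaling and reflection, assume $r=1$ and $x_*=\Re z_*\ge0$. Let $j_*$ maximize $y_j/|z_*-y_j|^2$ over $J$. Fix $z$ on the unit circle, and let $x=\Re z$. Then
\[
\tau_j=\frac{2(x_*-x)y_j}{1-2x_*y_j+y_j^2}\ge-1,\qquad\sum_{j\in J}\tau_j\le0,
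\]
the last inequality by Lemma \ref{lem:tangent}. For $t>0$ put
\[
I_t=\{j\in J:\tau_j>t\},\qquad I_{-t}=\{j\in J:\tau_j<-t\}.
\]
Each condition says that a convex quadratic in $y_j$ is negative. As the grid is monotone, each of these sets has the form $I=I'\setminus\{k\}$, with $I'$ a run of consecutive indices.

If $y_j\le0$, then $|z-y_j|^2\le2(1+y_j^2)\le2|z_*-y_j|^2$, so $\tau_j\le1$. Thus if $t\ge1$ and $I_t$ is nonempty, we have $x<x_*$ and $j_*\in I_t$. It follows that
\begin{equation}\label{eq:long}
|I_t|\ge\max(1,\rho_D-1)\ge\rho_D/2\qquad\text{if }t\ge1\text{ and }D\cap I_t\ne\emptyset .
\end{equation}

We may assume that $X$ is nonempty. Let $q$ be the modulus of $D$, and let $\lambda$ be $1/q$ minus the reciprocals of the moduli of the deleted classes. The moduli are powers of two, so $1/(4q)\le\lambda\le1/q$. The number of points of $I'$ in a class of modulus $q'$ differs from $|I'|/q'$ by at most $1-1/q'$. Since $X\cap I=X\cap I'$ and $|I|\le|I'|\le|I|+1$, we obtain
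\begin{equation}\label{eq:count}
\bigl|\,|X\cap I|-\lambda|I|\,\bigr|\le3,\qquad |X\cap I|\le|I|/q+1 .
\end{equation}
The inequality $\sum_J\tau_j\le0$ says that $\int_0^\infty|I_t|\,dt\le\int_0^1|I_{-t}|\,dt$. Using $\log(1+\tau)\le\tau$ for the negative $\tau_j$, we find
\begin{align*}
\log|p_X(z)|^2=\sum_{j\in X}\log(1+\tau_j)
&\le\int_0^\infty\frac{|X\cap I_t|}{1+t}\,dt-\int_0^1|X\cap I_{-t}|\,dt\\
&\le3+\int_0^\infty\left(\frac{|X\cap I_t|}{1+t}-\lambda|I_t|\right)dt .
\end{align*}
By (\ref{eq:count}), the last integrand is at most $3/(1+t)$ for all $t$, and at most $1/(1+t)$ for $t\ge3$. For $1+t\ge16G_D^2$ it is nonpositive. This is clear if $X\cap I_t$ is empty, and otherwise (\ref{eq:count}) and (\ref{eq:long}) bound it by
\[
\frac1{1+t}-\frac{|I_t|}{8q}\le\frac1{1+t}-\frac1{16G_D^2}\le0 .
\]
Therefore $|p_X(z)|^2\le e^3\cdot4^3\cdot4G_D^2\le72^2G_D^2$.
\end{proof}

Some of the $G_D$ are large, but their average over a level of the tree is bounded. This leads to an error that is linear in $n$. A first-order analysis would not suffice here, because the terms of order $u^2$ might have exponentially large coefficients. We use the norm $\|\sum c_iz^i\|=(\sum|c_i|^2r^{2i})^{1/2}$ and mark computed quantities with hats.

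\begin{lem}\label{lem:circle}
If $n^{3/2}u\le c$, then $\|\hat Q_{\{k\}}-Q_{\{k\}}\|\le Cnu\,M(Q_{\{k\}},r)$.
\end{lem}

\begin{proof}
Let $D$ have modulus $q$ and halves $A$, $B$, named so that $\rho_A=\rho_D\le\rho_B$. Then $G_A=\sqrt2\,G_D$. An element of $A$ and an element of $B$ differ by at least $q$, so $\rho_B\ge q/2$ and $G_B\le2$. Also, at most two classes of a given modulus have the same value of $\rho$. Hence
\begin{equation}\label{eq:Gsum}
G_AG_B\le3G_D,\qquad\sum_{D\text{ of modulus }q}G_D\le2\sum_{\rho=1}^q\sqrt{q/\rho}\le4q .
\end{equation}

The computation of $Q_{\{k\}}$ is a binary tree. Its vertices are the $P_A$ with $k\notin A$ and the $Q_A$ with $k\in A$. Its leaves are the linear factors and $Q_Z$. Each class $D$ that is split accounts for exactly one multiplication in this tree. It is $P_D=P_AP_B$ if $k\notin D$, and $Q_A=Q_DP_B$ if $k$ lies in the half $A$.

We use the same letter for a vertex and for the set of indices of its factors. Put $(a_V,b_V)=(G_A,1)$ if $V$ is $P_A$, and $(a_V,b_V)=(1,G_A)$ if $V$ is $Q_A$. Write $U\preceq V$ if $U$ belongs to the subtree with root $V$. Lemma \ref{lem:sub} gives
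\begin{equation}\label{eq:ab}
M(p_V,r)\le72\,a_V,\qquad M(p_{V\setminus U},r)\le72\,a_Vb_U\quad(U\preceq V).
\end{equation}
Indeed, $G_Z=1$, and the set $V$ is $A$ or $Z\setminus A$. For $(V,U)$ equal to $(P_A,P_{A'})$, $(Q_A,P_{A'})$, or $(Q_A,Q_{A'})$, the set $V\setminus U$ is $A\setminus A'$, $Z\setminus(A\cup A')$, or $A'\setminus A$, respectively.

Let $\hat p_V$ be the polynomial computed at $V$ divided by $|P_V(z_*)|$, and let $\Delta_V=\hat p_V-p_V$. At a leaf put $e_V=\Delta_V$. At a vertex with children $X$, $Y$ put
\[
e_V=(\hat p_V-\hat p_X\hat p_Y)+\Delta_X\Delta_Y .
\]
Then $\Delta_V=e_V+p_X\Delta_Y+p_Y\Delta_X$, and induction gives the exact identity $\Delta_V=\sum_{U\preceq V}e_U\,p_{V\setminus U}$. Define $H_V=\sum_{U\preceq V}b_U\|e_U\|$. By Parseval's identity and (\ref{eq:ab}),
\begin{equation}\label{eq:H}
\|\Delta_V\|\le72\,a_VH_V,\qquad\|\hat p_V\|\le72\,a_V(1+H_V).
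\end{equation}
At the leaf $Q_Z$ we have $H_V=0$. At the leaf $P_{\{j\}}$ the only error is the rounding of $y_j$, so $H_V\le uM(p_V,r)\le72uG_{\{j\}}$.

Suppose that the multiplication at $V$ belongs to the class $D$, of modulus $q\le n$ and with halves $A$, $B$. For both kinds of multiplication, $b_Va_Xa_Y=G_AG_B$. One of the two factors has at most $n/(2q)+2\le s$ coefficients, where $s=3n/q$. The coefficients of $\hat p_V-\hat p_X\hat p_Y$ are bounded by $\eta_q=\gamma_{1+\lceil\log_2s\rceil}$ times the convolution of the absolute values of the coefficients of $\hat p_X$ and $\hat p_Y$. The inequalities of Young and Cauchy--Schwarz now give
\[
\|e_V\|\le\sqrt s\,\bigl(\eta_q\|\hat p_X\|\,\|\hat p_Y\|+\|\Delta_X\|\,\|\Delta_Y\|\bigr).
\]
With $h_D=3\cdot72^2G_D\sqrt{3n/q}$, it follows from (\ref{eq:Gsum}) and (\ref{eq:H}) that
\[
H_V\le H_X+H_Y+h_DH_XH_Y+h_D\eta_q(1+H_X)(1+H_Y).
\]
Every $h_D$ is at most $h=3\cdot72^2\sqrt{3n}$, and $h\ge1$. Consequently
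\[
1+hH_V\le(1+hH_X)(1+hH_Y)(1+hh_D\eta_q).
\]
At the root we obtain $1+hH_V\le e^{h\Sigma}$, where
\[
\Sigma=72u\sum_{j\in J}G_{\{j\}}+\sum_Dh_D\eta_q
\le Cu\Bigl(\sum_{q\le2n}q+\sum_{q\le n}\sqrt{nq}\,\log\frac{3n}q\Bigr)\le Cnu .
\]
Here $q$ runs over powers of two, and we have used (\ref{eq:Gsum}). If $c$ is small enough, then $h\Sigma\le1$ and so $H_V\le2\Sigma$. Since $a_V=1$ at the root, (\ref{eq:H}) completes the proof.
\end{proof}

The next lemma reverses Cauchy's estimate for polynomials with real zeros. Let $E_i(P)=\inf_{r>0}r^{-i}M(P,r)$. We recall Laguerre's inequality: if a real polynomial $Q$ has only real zeros $\eta_l$, then
\begin{equation}\label{eq:Lag}
Q'(x)^2-Q(x)Q''(x)=\sum_l\left(\frac{Q(x)}{x-\eta_l}\right)^2\ge0\qquad\text{for real }x .
\end{equation}

\begin{lem}\label{lem:reverse}
If a real polynomial $P$ has only real zeros and $1\le m\le\deg P$, then
\[
m!\,E_m(P)\le7m\,\Omega,\qquad\Omega=\max\left(|P^{(m)}(0)|,\ |P^{(m-1)}(0)P^{(m+1)}(0)|^{1/2}\right).
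\]
\end{lem}

\begin{proof}
Take $i\ge2$ and $r>0$, and let $v$ be as in Lemma \ref{lem:tangent}. Since $1+\tau\le e^\tau$, that lemma gives $M(P,r\sqrt{i/v})\le e^{(i-v)/2}M(P,r)$. Therefore
\[
E_i(P)\le(v/i)^{i/2}e^{(i-v)/2}\,r^{-i}M(P,r)\le i^{-i/2}v^{i/2-1}e^{(i-v)/2}\,r^{1-i}M(P',r).
\]
The supremum of the right side over $v>0$ is its value at $v=i-2$, with $0^0=1$. Taking the infimum over $r$, we get
\[
E_i(P)\le e\,(i-2)^{(i-2)/2}\,i^{-i/2}\,E_{i-1}(P').
\]
The derivatives of $P$ have only real zeros, so this inequality may be iterated. The product telescopes. With $Q=P^{(m-1)}$ and $m!\le m^{m+1/2}e^{1-m}$, it gives
\[
m!\,E_m(P)\le\frac{m!\,e^{m-1}}{m^{m/2}(m-1)^{(m-1)/2}}\,E_1(Q)\le\sqrt e\,m\,E_1(Q).
\]
If $Q(0)=0$, then $E_1(Q)\le|Q'(0)|\le\Omega$. Otherwise the zeros of $Q$ satisfy $|\sum1/\eta_l|\le\Omega/|Q(0)|$ and, by (\ref{eq:Lag}), $0<\sum\eta_l^{-2}\le2\Omega^2/Q(0)^2$. On the circle $|z|=|Q(0)|/(2\Omega)$ we then have
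\[
\left|\frac{Q(z)}{Q(0)}\right|^2=\prod_l\left(1-\frac{2\Re z}{\eta_l}+\frac{|z|^2}{\eta_l^2}\right)\le e^{3/2}.
\]
Thus $E_1(Q)\le2e^{3/4}\Omega$. Finally, $2e^{5/4}<7$.
\end{proof}

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $x_0,\dots,x_n$ be distinct real points in monotone order, let $\zeta$ be real, let $1\le m\le n$, and assume $n^{3/2}u\le c$. The weights computed by the method of interlaced products satisfy
\begin{equation}\label{eq:main}
|\hat w_{k,m}-w_{k,m}|\le Cmnu\,\Omega_{k,m},\qquad k=0,\dots,n .
\end{equation}
The total rounding error in $\sum_kw_{k,m}f(x_k)$ is at most
\[
\min\Bigl(\UR,\ Cmnu\sum_{k=0}^n\Omega_{k,m}\,|f(x_k)|\Bigr).
\]
\end{thm}

\begin{proof}
Let $c_m$ be the coefficient of $z^m$ in $Q_{\{k\}}$. The computation does not depend on $r$, so Lemma \ref{lem:circle} gives $|\hat c_m-c_m|\le Cnu\,E_m(Q_{\{k\}})$. By Lemma \ref{lem:reverse},
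\[
m!\,|w_k|\,|\hat c_m-c_m|\le Cmnu\,\Omega_{k,m}.
\]
Forming $w_k$ takes $2n$ roundings, and therefore $\hat w_{k,m}=m!\,w_k\hat c_m(1+\theta_{2n+3})$. This proves (\ref{eq:main}). The computed sum is $\sum_k\hat w_{k,m}f(x_k)(1+\theta_{n+1})$, with a different $\theta$ in each term, which gives the second entry of the minimum.

For the first entry, expand $\hat c_m$ into monomials in the $y_j$. A multiplication of polynomials of degrees $1\le a\le b$ subjects each monomial to at most $1+\lceil\log_2(a+1)\rceil\le2+\log_2a$ roundings. In a product tree with $n$ linear factors, the sum of $\log_2a$ over all multiplications is at most $n-1-\log_2n$. This follows by induction, because for $a+b=n$ and $b\ge n/2$,
\[
(a-1-\log_2a)+(b-1-\log_2b)+\log_2a\le n-1-\log_2n .
\]
So the tree contributes at most $3(n-1)-\log_2n$ roundings. The differences $y_j$ contribute $n-m$, the factor $m!\,w_k$ contributes $2n+3$, and the final inner product contributes at most $2+\log_2n$. The total is at most $6n-m+2$. Taking absolute values monomial by monomial gives the bound $\UR$.
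\end{proof}

By (\ref{eq:Lag}), $\Omega_{k,m}=|w_{k,m}|$ unless $w_{k,m-1}$ and $w_{k,m+1}$ have opposite signs. Outside that case, (\ref{eq:main}) bounds the relative error.

To see that the neighboring orders must appear in general, suppose that the $2n$ differences $x_j-\zeta$ and $x_k-x_j$ in (\ref{eq:weights}) are rounded and that everything else is exact. To first order, the largest error permitted by the model is $u\chi_{k,m}$, where
\[
\chi_{k,m}=n|w_{k,m}|+\sum_{j\ne k}\left|y_j\frac{\partial w_{k,m}}{\partial y_j}\right|
\]
and the derivatives are taken with $w_k$ fixed.

\begin{thm}\label{thm:lower}
For distinct real points, real $\zeta$, and $1\le m\le n$, we have $\Omega_{k,m}\le2\chi_{k,m}$. Hence the bound (\ref{eq:main}) is at most $2Cmn$ times $u\chi_{k,m}$.
\end{thm}

\begin{proof}
Let $P=w_kP_J$ and $d_i=P^{(i)}(0)=w_{k,i}$. We may assume $|d_m|<\Omega_{k,m}/2$. Then $d_{m-1}d_{m+1}<0$ by (\ref{eq:Lag}). Both sides of the claim scale in the same way when $P$ and $z$ are rescaled. So we may take $d_{m-1}=-1$, $d_{m+1}=1$, and $d_m=d$ with $|d|<1/2$. Let $b_{j,i}$ be the $i$-th derivative of $P/(z-y_j)$ at $0$, so that $\partial d_i/\partial y_j=-b_{j,i}$. Put $N=\sum_j|y_jb_{j,m}|$. It suffices to prove $1\le2N+n|d|$.

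The zeros $\eta_l$ of $P^{(m-1)}$ are real, simple, and nonzero. Replace each $y_j$ by $y_j+t|y_j|$, and denote derivatives at $t=0$ by dots. For $t=is$ with $s>0$, the zeros of $P$ lie in the convex cone $\operatorname{Im}z\ge s|\Re z|$. By the Gauss--Lucas theorem, so do the $\eta_l$. Letting $s\to0$ gives $\dot\eta_l\ge|\eta_l|$. The derivative of $d_m/d_{m-1}=-\sum1/\eta_l$ is therefore at least
\[
\sum_l|\eta_l|^{-1}\ge\Bigl(\sum_l\eta_l^{-2}\Bigr)^{1/2}=(1+d^2)^{1/2}\ge1 .
\]
Computing the same derivative by the quotient rule, we get
\begin{equation}\label{eq:quot}
1\le N+|d|\sum_j|y_jb_{j,m-1}| .
\end{equation}

Now move a single $y_j$ and apply the same argument with the upper half plane. It shows that the zeros $\vartheta_l$ of $P^{(m)}$ satisfy $\partial\vartheta_l/\partial y_j\ge0$. Thus
\[
\frac{(P/(z-y_j))^{(m)}}{P^{(m)}}=\sum_l\frac{\partial\vartheta_l/\partial y_j}{z-\vartheta_l}
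\]
is nonincreasing between its poles. The numerator of its derivative is nonpositive on the real line, and at $0$ this says $b_{j,m}-d\,b_{j,m+1}\ge0$. Multiply by $y_j^2$ and use $d_i=ib_{j,i-1}-y_jb_{j,i}$ for $i=m,m+1$. The result is
\[
m\,y_jb_{j,m-1}\ge(m+1)\,d\,y_jb_{j,m},
\]
and so $y_jb_{j,m-1}\ge-|y_jb_{j,m}|$. Since $d_{m-1}$ is homogeneous of degree $n-m+1$ in the $y_j$, we also have $\sum_jy_jb_{j,m-1}=n-m+1$. Hence $\sum_j|y_jb_{j,m-1}|\le n+2N$, and (\ref{eq:quot}) gives $1\le2N+n|d|$.
\end{proof}

\subsection{Asymptotics on two grids}

Write $U_\Omega=Cmnu|f|\sum_k\Omega_{k,m}$, with $C$ as in Theorem \ref{thm:main}.

\begin{thm}\label{thm:centered}
Let the grid be $-N,\dots,N$, with $n=2N$ and $\zeta=0$. For fixed $m$ and $n\to\infty$, we have $U_\Omega=O(un\log n)|f|$, while $\UR$ is at least a constant times $un(\log n)^m|f|$. If $4\mid n$, $m=n/2$, and $W=\max_k|w_{k,m}|$, then
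\[
U_\Omega\le Cn^3uW|f|,\qquad\UR\ge2^{n/4}\sqrt n\,uW|f| .
\]
\end{thm}

\begin{proof}
Index the points by their values. Then $\ell_0(z)=\prod_{j=1}^N(1-z^2/j^2)$, and for $k\ne0$,
\[
\ell_k(z)=-\frac{w_k}{w_0}\,\frac{z(z+k)}{k^2}\prod_{j\ne|k|}(1-z^2/j^2),\qquad|w_k|\le|w_0| .
\]
For fixed $m$ this gives $\Omega_{k,m}=O(1/(1+|k|))$. The term $k=0$ of the sum in (\ref{eq:UR}) is
\[
A=m!\,S_m(1,1,\tfrac12,\tfrac12,\dots,\tfrac1N,\tfrac1N),
\]
which is asymptotic to $(2\log N)^m$. The first assertion follows.

Let $m=2p$ and $e_p=S_p(1,2^{-2},\dots,N^{-2})$. Let a prime indicate that $k^{-2}$ is omitted, so that $e_p=e_p'+k^{-2}e_{p-1}'$. The coefficients of $z^{m-1}$, $z^m$, $z^{m+1}$ in $\ell_k$ are bounded by $e'_{p-1}/|k|$, $e'_{p-1}/k^2$, $e'_p/|k|$. The geometric mean of the first and third is at most $e_p/2$. Thus $\Omega_{k,m}\le m!\,e_p=\Omega_{0,m}=W$, which gives the bound on $U_\Omega$.

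With $s=S_p(1,\frac12,\dots,\frac1N)$ we have $A\ge m!\,s^2$ and $e_p\le s/p!$. If $N=2p$, the inequality of arithmetic and geometric means yields
\[
\frac AW\ge p!\,s\ge p!\binom{2p}p\bigl((2p)!\bigr)^{-1/2}=\binom{2p}p^{1/2}\ge\frac{2^{n/4}}{\sqrt n}.
\]
Since $\UR\ge nuA|f|$, the proof is complete.
\end{proof}

No analysis in this model can remove the exponential factor for partial products taken in monotone order. For the central weight, that method convolves a polynomial with negative zeros and a polynomial with positive zeros. Giving the products in this convolution relative errors $\pm u$ of suitable signs changes the weight by exactly $uA$.

For Chebyshev points, the bounds can be expressed through the Chebyshev polynomial $T_n$, for which
\[
T_n^{(m)}(1)=\prod_{i=0}^{m-1}\frac{n^2-i^2}{2i+1}.
\]

\begin{thm}\label{thm:cheb}
Let $x_j=\cos(j\pi/n)$ and $1\le m\le n$. At $\zeta=1$,
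\[
\sum_k|w_{k,m}|=T_n^{(m)}(1),\qquad\UR=\gamma_{6n-m+4}\,T_n^{(m)}(1)\,|f| .
\]
At every grid point $\zeta$ we have $U_\Omega\le2Cmnu\,T_n^{(m)}(1)\,|f|$.
\end{thm}

\begin{proof}
At $\zeta=1$ all $y_j$ are nonpositive. So (\ref{eq:weights}) has no cancellation, and $|w_{k,m}|=(-1)^kw_{k,m}=T_n(x_k)w_{k,m}$. This gives both identities, the first of which is classical.

Duffin and Schaeffer \cite{DuS} proved that a polynomial of degree at most $n$ that is bounded by $1$ at the $x_j$ has its $i$-th derivative bounded by $T_n^{(i)}(1)$ on $[-1,1]$, for $i\ge1$. Equivalently, $\sum_k|w_{k,i}|\le T_n^{(i)}(1)$. At a grid point this holds for $i=0$ too. By the Cauchy--Schwarz inequality and (\ref{eq:Lag}),
\[
\sum_k\Omega_{k,m}\le T_n^{(m)}(1)+\bigl(T_n^{(m-1)}(1)\,T_n^{(m+1)}(1)\bigr)^{1/2}\le2T_n^{(m)}(1).\qedhere
\]
\end{proof}

The four decimal constants in \cite[Theorem 7]{V} approximate $1$, $1/6$, $1/90$, $1/2520$. These are the limits of $T_n^{(m)}(1)/(m!\,n^{2m})$; the factor $m!$ of (\ref{eq:UR}) is left out there.

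\section{Discretization error of the mapped formula}

From now on $m\ge1$ and $\kappa_0<1$ are fixed, and implied constants may depend on them. Put $\delta=L/n$, $\alpha=\operatorname{sech}\delta$, and $a=\arcsin\alpha$, so that $g^{-1}(x)=\sin(ax)/\alpha$. Let $F=f\circ g$, and let $I_nF$ interpolate $F$ at the points $\xi_k=\cos(k\pi/n)$. The mapped approximation to $f^{(m)}(1)$ is
\[
\bigl((I_nF)\circ g^{-1}\bigr)^{(m)}(1)=\sum_{k=0}^nW_k\,f(g(\xi_k)).
\]
Denote the magnitude of its error by $\mathcal D$, and let $\Lambda=\sum|W_k|$. We take $f(x)=e^{iKx}$ with $K=\kappa\pi n/2$, which corresponds to $2/\kappa$ points per wavelength. As before, $\sigma=\sqrt{1-\kappa^2}$. Contour integration was suggested in \cite{V}, following \cite{WT}, as a way to estimate discretization errors. For this $f$ it reduces the problem to an integral with a positive integrand.

\begin{thm}\label{thm:disc}
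If $L\to\infty$ and $L^2/n\to0$, then uniformly for $0<\kappa\le\kappa_0$,
\[
\Lambda=\frac{(\pi nL/2)^m}{(2m-1)!!}\left(1+O(L^{-2}+L/n)\right),\qquad
\mathcal D\sim m\kappa\sqrt{\frac{32\sigma}\pi}\;L^{-3/2}e^{-\sigma L}\,\Lambda .
\]
\end{thm}

\begin{proof}
The first derivative of $g^{-1}$ at $1$ is $b=a\cot a\le1$. Its derivatives there of order at most $m$ are bounded independently of $\alpha$. A partition of $m$ objects into $p$ blocks has at least $2p-m$ singletons. Fa\`a di Bruno's formula therefore gives, for any smooth $R$,
\begin{equation}\label{eq:faa}
(R\circ g^{-1})^{(m)}(1)=b^mR^{(m)}(1)+\sum_{p=1}^{m-1}O(b^{2p-m})R^{(p)}(1),
\end{equation}
with coefficients independent of $R$. Applying this to the cardinal polynomials and using Theorem \ref{thm:cheb}, we obtain
\begin{equation}\label{eq:Lam}
\Lambda=b^mT_n^{(m)}(1)\left(1+O((nb)^{-2})\right)\qquad\text{whenever }nb\ge1,\ n\ge m .
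\end{equation}
Since $a=\pi/2+O(\delta)$ and $b=a\sinh\delta$, the formula for $\Lambda$ follows.

Let $\nu=K/a$, $\kappa'=\nu/n=\kappa(1+O(\delta))$, and $\sigma'=\sqrt{1-\kappa'^2}$. Then $\sigma'L=\sigma L+o(1)$. The function $F(t)=\exp(i\nu\arcsin\alpha t)$ is analytic off the real rays $|t|\ge1/\alpha$ and is $O(|t|^\nu)$ at infinity. On the right ray, with $\alpha t=\cosh s$ and $s\ge0$, its boundary values are $e^{i\nu\pi/2}e^{\mp\nu s}$. Let $\omega(\xi)=(\xi^2-1)T_n'(\xi)$. Since $\nu<n$ for large $n$, the contour in Hermite's formula can be deformed onto the rays:
\begin{equation}\label{eq:hermite}
R(\xi):=(F-I_nF)(\xi)=\frac{\omega(\xi)}{2\pi i}\oint\frac{F(t)\,dt}{\omega(t)(t-\xi)}
=\omega(\xi)\bigl(c_+\Phi(\xi)+c_-\Phi(-\xi)\bigr).
\end{equation}
Here $|c_\pm|=1$ and, after the substitution $t=\cosh\delta y$,
\[
\Phi(\xi)=\frac1\pi\int_{1/\alpha}^\infty\frac{\sinh\nu s\;dt}{\omega(t)(t-\xi)}
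=\frac\delta{\pi n}\int_1^\infty\frac{\sinh\nu s}{\sinh Ly}\,\frac{dy}{\cosh\delta y-\xi}.
\]

We compare the last integrand with $\mu(y)=e^{-Ly}\sinh(\kappa'L\sqrt{y^2-1})$. We have $\cosh\delta y=\cosh s\cosh\delta\ge\cosh\sqrt{s^2+\delta^2}$, because $\log\cosh\sqrt x$ is concave and vanishes at $0$. Hence $s\le\delta\sqrt{y^2-1}$. For bounded $y$, the identity $\sinh^2s=\alpha^2\sinh(\delta y+\delta)\sinh(\delta y-\delta)$ gives $s=\delta\sqrt{y^2-1}\,(1+O(\delta^2))$. At $\xi=1$ the integrand is therefore $O(\delta^{-2}\mu(y))$ for all $y$, and it is $(4+o(1))(\delta y)^{-2}\mu(y)$ for bounded $y$. At $\xi=-1$ it is $O(\mu(y))$.

Substituting $y=\cosh\phi$ and $\kappa'=\tanh\phi_0$, we find
\begin{align*}
\int_1^\infty\mu\,dy&=\frac12\int_{-\infty}^\infty e^{-\sigma'L\cosh(\phi-\phi_0)}\sinh\phi\,d\phi\\
&=\frac{\kappa'}{\sigma'}\int_0^\infty e^{-\sigma'L\cosh\psi}\cosh\psi\,d\psi
\sim\frac\kappa\sigma\sqrt{\frac\pi{2\sigma L}}\,e^{-\sigma L}.
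\end{align*}
Moreover $\mu(y)\le\kappa'Ly\,e^{-\sigma'L\cosh(\phi-\phi_0)}$, since $\sinh x\le xe^x$. So the part of the integral at any fixed distance from $y=1/\sigma'$ is an exponentially small fraction of the whole, uniformly in $\kappa$. We conclude that
\[
\Phi(1)\sim\frac{4\sigma^2}{\pi L}\int_1^\infty\mu\,dy\sim\kappa\sqrt{\frac{8\sigma}\pi}\,L^{-3/2}e^{-\sigma L},\qquad\Phi(-1)=O(\delta^2)\,\Phi(1).
\]

For $l\le m$, positivity of the integrand gives $\Phi^{(l)}(1)=O(\delta^{-2l})\Phi(1)$ and $\Phi^{(l)}(-1)=O(\Phi(-1))$. Also $\omega(1)=0$ and $\omega^{(p)}(1)=2pT_n^{(p)}(1)+p(p-1)T_n^{(p-1)}(1)$. Since $n\delta=L\to\infty$, Leibniz's rule in (\ref{eq:hermite}) yields
\[
R^{(p)}(1)\sim2p\,c_+T_n^{(p)}(1)\,\Phi(1),\qquad1\le p\le m .
\]
By (\ref{eq:faa}) and (\ref{eq:Lam}), $\mathcal D\sim2m\Lambda\Phi(1)$.
\end{proof}

\section{The optimal mapping parameter at the endpoint}

Suppose that each sample of $f$ has a complex error of modulus at most $\epsilon$, and that the mapped formula is then applied exactly. The worst-case error in $f^{(m)}(1)$ is
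\[
\mathcal T(L)=\mathcal D+\epsilon\Lambda .
\]

\begin{thm}\label{thm:opt}
There is a constant $L_0=L_0(m,\kappa_0)$ with the following property. Let $n\to\infty$, and let $\epsilon>0$ and $\kappa\in(0,\kappa_0]$ vary with $n$ so that $\kappa/\epsilon\to\infty$ and $\log^2(\kappa/\epsilon)=o(n)$. Let $L_*$ be the root of (\ref{eq:opt}). Then every minimizer of $\mathcal T$ over $L\ge L_0$ equals $L_*+o(1)$, and
\[
\min_{L\ge L_0}\mathcal T(L)\sim\mathcal T(L_*)\sim\frac{\epsilon\,(\pi nL_*/2)^m}{(2m-1)!!}.
\]
\end{thm}

\begin{proof}
Call the last expression $\mathcal T_*$. We have $L_*\sim\sigma^{-1}\log(\kappa/\epsilon)$, so $L_*\to\infty$ and $L_*^2/n\to0$. By Theorem \ref{thm:disc}, we can fix $L_0\ge1$ so that $\mathcal D$ is at least half its asymptotic value whenever $L\ge L_0$ and $L^2/n$ is small enough. For $L_0\le L\le L_*/2$, the ratio $\mathcal D/\mathcal T_*$ is then at least a constant times $L_*^{-m-1}e^{\sigma L_*/2}$, which tends to infinity. For $L\ge2L_*$, (\ref{eq:Lam}) gives $\epsilon\Lambda/\mathcal T_*\ge2^m-o(1)$, because $b$ increases with $L$.

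In the remaining range put $L=L_*+t$. Theorem \ref{thm:disc} and (\ref{eq:opt}) give, uniformly,
\[
\frac{\mathcal T(L)}{\mathcal T_*}=\left(1+\frac t{L_*}\right)^m+o\left(\frac1{L_*}\right)
+\frac{m+o(1)}{\sigma L_*}\left(1+\frac t{L_*}\right)^{m-3/2}e^{-\sigma t}.
\]
In particular $\mathcal T(L_*)\sim\mathcal T_*$, so for large $n$ the minimum is attained, and only in this range.

The quantity $L_*(\mathcal T(L)/\mathcal T_*-1)$ equals $m/\sigma+o(1)$ at $t=0$. Throughout the range it is at least $mt+c'e^{-\sigma t}-o(1)$ for some constant $c'>0$. Hence $t$ is bounded at a minimizer. For bounded $t$ the quantity equals
\[
m\left(t+e^{-\sigma t}/\sigma\right)+o(1).
\]
The function in parentheses is strictly convex with its minimum at $t=0$, and $\sigma$ stays in a compact subset of $(0,1]$. Therefore $t\to0$.
\end{proof}

We compare this with (\ref{eq:balance}) by taking $\epsilon=u$, under the hypotheses of the theorem. If the wavenumber $K$ is fixed, then $\kappa=2K/(\pi n)$, and (\ref{eq:opt}) becomes
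\[
e^{-L_*}\sim\frac{\pi}{2K}\sqrt{\frac{\pi L_*}{32}}\;nu .
\]
Up to the factor $\sqrt{L_*}$ and a constant, this is $\beta=1$. The penalty for using $\beta=0$ is asymptotically the factor $(\log u/\log nu)^m$.

If instead the number of points per wavelength is fixed, then $e^{-L_*}=u^{1/\sigma+o(1)}$. By Theorem \ref{thm:disc}, the choice $\beta=0$ now exceeds the minimum error by the factor $u^{-(1-\sigma)+o(1)}$. At $L=53\log2$, the limiting formula for $\mathcal D/(u\Lambda)$ evaluates to about $0.9m$ for four points per wavelength and about $95m$ for three. These values are only indicative, but the first is consistent with the good performance of $\beta=0$ reported in \cite{V} at four points per wavelength.

Theorems \ref{thm:disc} and \ref{thm:opt} concern a single wave, the endpoint, and errors in the data. They do not cover repeated application of a first-derivative matrix or the rounding errors inside a cosine transform.

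\begin{thebibliography}{99}
\bibitem{AP} B. Adcock and R. B. Platte. A mapped polynomial method for high-accuracy approximations on arbitrary grids. \emph{SIAM J. Numer. Anal.}, 54:2256--2281, 2016.
\bibitem{B} F. Bornemann. Accuracy and stability of computing high-order derivatives of analytic functions by Cauchy integrals. \emph{Found. Comput. Math.}, 11:1--63, 2011.
\bibitem{CR} D. Calvetti and L. Reichel. On the evaluation of polynomial coefficients. \emph{Numer. Algorithms}, 33:153--161, 2003.
\bibitem{DS} W. S. Don and A. Solomonoff. Accuracy enhancement for higher derivatives using Chebyshev collocation and a mapping technique. \emph{SIAM J. Sci. Comput.}, 18:1040--1055, 1997.
\bibitem{DuS} R. J. Duffin and A. C. Schaeffer. A refinement of an inequality of the brothers Markoff. \emph{Trans. Amer. Math. Soc.}, 50:517--528, 1941.
\bibitem{GY} P. Gopalan and A. Yehudayoff. Inequalities and tail bounds for elementary symmetric polynomials. ECCC report TR14-019, 2014.
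\bibitem{G} L. Gurvits. Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. \emph{Electron. J. Combin.}, 15:R66, 2008.
\bibitem{H} N. J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, 2nd edition, 2002.
\bibitem{JGBY} H. Jiang, S. Graillat, R. Barrio, and C. Yang. Accurate, validated and fast evaluation of elementary symmetric functions and its application. \emph{Appl. Math. Comput.}, 273:1160--1178, 2016.
\bibitem{KT} D. Kosloff and H. Tal-Ezer. A modified Chebyshev pseudospectral method with an $O(N^{-1})$ time step restriction. \emph{J. Comput. Phys.}, 104:457--469, 1993.
\bibitem{LF} V. I. Lebedev and S. A. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. \emph{USSR Comput. Math. Math. Phys.}, 11:155--170, 1971.
\bibitem{MR} J. L. Mead and R. A. Renaut. Accuracy, resolution, and stability properties of a modified Chebyshev method. \emph{SIAM J. Sci. Comput.}, 24:143--160, 2002.
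\bibitem{RI} R. Rehman and I. C. F. Ipsen. Computing characteristic polynomials from eigenvalues. \emph{SIAM J. Matrix Anal. Appl.}, 32:90--114, 2011.
\bibitem{SV} B. Sadiq and D. Viswanath. Finite difference weights, spectral differentiation, and superconvergence. \emph{Math. Comp.}, 83:2403--2427, 2014.
\bibitem{TE} H. Tal-Ezer. Nonperiodic trigonometric polynomial approximation. arXiv:1209.4955, 2012.
\bibitem{T} T. Tao. A Maclaurin type inequality. arXiv:2310.05328, 2023.
\bibitem{TTV} S. Telen, S. Timme, and M. Van Barel. Backward error measures for roots of polynomials. arXiv:2003.09618, 2020.
\bibitem{Th} H.-R. Thomann. FFT-based computation of polynomial coefficients and related tasks. arXiv:1608.01357, 2016.
\bibitem{V} D. Viswanath. Error analysis of finite differences and the mapping parameter in spectral differentiation. arXiv:1511.00137, 2015.
\bibitem{WT} J. A. C. Weideman and L. N. Trefethen. The eigenvalues of second-order spectral differentiation matrices. \emph{SIAM J. Numer. Anal.}, 25:1279--1298, 1988.
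\end{thebibliography}

\end{document}
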